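# Federated Stochastic Bilevel Optimization with Byzantine Devices: Optimal Error from Fully First-Order Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-level federated learning, a fraction $\alpha$ of Byzantine devices and gradient heterogeneity $\delta$ force an error of order $\sqrt\alpha\,\delta$. We determine the corresponding limit for federated bilevel optimization. Under standard assumptions and for small $\sqrt\alpha\,\delta$, the least hypergradient norm that any algorithm can guarantee is $\Theta(\kappa^3\sqrt\alpha\,\delta+\kappa^2\alpha^{3/4}\sqrt\delta)$, where $\kappa$ is the condition number. The error thus scales with the square root of the heterogeneity. A single-loop, fully first-order algorithm with constant learning rates attains this limit, and the bounds extend to every honest majority. We also find the minimax error when heterogeneity is bounded only at the lower-level solutions. It has a phase transition at $\alpha\asymp1/\kappa$ and is attained in polynomial time. Finally, we show that when only the average Hessian is Lipschitz, a finite penalty estimates the hypergradient more accurately than any rule based on derivatives at the lower-level solution.

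## 1 Introduction

We study federated stochastic bilevel optimization on $N$ devices, of which $b<N/2$ are Byzantine and may send arbitrary messages. Let $\mathcal H$ be the unknown set of $N-b$ honest devices, and write $\operatorname{avg}$ for the average over $n\in\mathcal H$. The problem is

$$
\min_{x\in\mathbb R^{d_x}}F(x)\triangleq f(x,y^*(x))\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

where $f=\operatorname{avg}f^{(n)}$ and $g=\operatorname{avg}g^{(n)}$. Device $n$ has stochastic gradients of $f^{(n)}$ and $g^{(n)}$. The upper-level losses may be nonconvex, and the lower-level losses are strongly convex in $y$.

Problem (1) models federated hyperparameter tuning and representation learning. For $b=0$, Zhang et al. [2026a] solved it without Hessians by using a penalty parameter $\lambda$. They raised two concerns. One is that participants may attack the training, particularly if they can tell which stage it has reached. The other is that $\lambda$ magnifies the disagreement between devices. These concerns are linked, because an attacker hides inside the disagreement of the honest devices. This leads to our question: *how accurately can (1) be solved when some devices lie, and do first-order methods pay extra for it?*

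There are three obstacles.

- First, the usual heterogeneity assumption controls gradients, whereas the hypergradient depends on Hessians. An attack can be nearly invisible in the former and large in the latter.
- Second, robust aggregation is nonlinear. Applied separately to the two gradients in the penalty term, it produces errors that need not cancel and are multiplied by $\lambda$.
- Third, if heterogeneity is small only at $y^*(x)$, honest Hessians can differ widely. Their average then cannot be estimated accurately, even when $\delta=0$.

Table 1 gives the answer.

| Setting | Minimax error |
|---|---|
| Single level (known) | $\sqrt\alpha\,\delta$ |
| Bilevel, every Hessian Lipschitz | $\kappa^3\sqrt\alpha\,\delta+\kappa^2\alpha^{3/4}\sqrt\delta$ |
| Bilevel, only the average Hessian Lipschitz | $\kappa^3\sqrt\alpha\,\delta+\kappa^2\min\lbrace\alpha,\ \alpha^{1/4}\sqrt\delta\rbrace$ |
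| Bilevel, every Hessian Lipschitz, heterogeneity bounded only at $y^*(x)$ | $\kappa^3\sqrt\alpha\,\delta+\kappa^2\min\lbrace\sqrt\kappa\,\alpha^{3/4},\ \alpha^{1/4}\rbrace\sqrt\delta$ |

*Table 1: Optimal errors up to universal constants, with $\alpha\asymp b/N$. The table takes unit smoothness constants, $b\le N/17$ and $\sqrt\alpha\,\delta\lesssim\kappa^{-2}$. The first three rows extend to all $b<N/2$.*

Our contributions are as follows.

- We give a single-loop first-order algorithm and a lower bound against all algorithms. They match simultaneously in the number of attackers, the heterogeneity and the condition number.
- We prove matching bounds when heterogeneity is bounded only at the lower-level solutions. The algorithm rests on a dimension-free decomposition of the honest devices' derivatives, which a semidefinite program can certify.
- We show that two natural designs are suboptimal: treating robust aggregation as a black-box inexact gradient, and using only derivatives at the lower-level solution.

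## 2 Related Works

### 2.1 First-Order and Federated Bilevel Optimization

Hessian-based methods for (1) include those of Ghadimi and Wang [2018] and Dagréou et al. [2022]. Kwon et al. [2023] introduced a fully first-order penalty method, which Chen et al. [2025a] and Kwon et al. [2024] sharpened. Lower bounds for a single trusted oracle appear in Chen et al. [2025b], Gu et al. [2026] and Pan and Yang [2026]. In the federated setting, FedNest [Tarzanagh et al., 2022] uses second-order oracles, while Yang et al. [2025] and Zhang et al. [2026a; 2026b] avoid them. All these works assume honest computation.

Our recursion, with a projected auxiliary variable and a finite difference, follows Yang et al. [2023]. The $\kappa^4$ scaling of such single-loop schemes is studied in [arXiv:2612.27908]. Neither is a contribution of this paper.

### 2.2 Byzantine-Robust Optimization

The single-level error $\Theta(\sqrt\alpha\,\delta)$ is due to Karimireddy et al. [2022] and Allouah et al. [2023a], whose indistinguishability argument we use. Allouah et al. [2023b] treat heterogeneity that grows with the gradient. Gaucher et al. [2026] show that viewing robust aggregation as an inexact gradient oracle gives the optimal single-level error. Proposition 4.13 shows that this reduction is lossy for (1). Abbas et al. [2024] proposed a Byzantine-resilient bilevel algorithm. We know of no earlier characterization of the optimal bilevel error.

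Our aggregator combines the metric median [Hsu and Sabato, 2016] with nearest-neighbor averaging [Allouah et al., 2023a]. The exponent $3/4$ is familiar from robust mean estimation with fourth moments [Steinhardt et al., 2018]. Here it arises from second moments together with the classical Landau–Kolmogorov interpolation of derivatives. Our second algorithm uses proximal local steps [Li et al., 2020] and a variant of the covariance programs of robust statistics [Cheng et al., 2019].

## 3 Algorithm Design

### 3.1 Problem Definition

The server knows $b$ and the constants of the problem class, but not $\mathcal H$. The Byzantine devices may collude. They see the round number, the server's state and the current honest messages. The *minimax error* of a class is

$$
\mathcal E^*=\inf_{\text{algorithms}}\ \sup_{\text{instances, attacks}}\ \mathbb E\|\nabla F(\hat x)\|,
$$

where $\hat x$ is the output. Algorithms may be randomized, with no limit on rounds, samples, message length or computation.

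Write $J(x)=\nabla y^*(x)\in\mathbb R^{d_y\times d_x}$, and let $v^*(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Define

$$
M(x,z,v)=\nabla f(x,z)+\nabla^2g(x,z)\binom0v .
$$

Implicit differentiation gives

$$
M(x,y^*(x),v^*(x))=\binom{\nabla F(x)}{0}.\tag{2}
$$

With $y=z+v/\lambda$, the penalty objective $f(x,y)+\lambda(g(x,y)-g(x,z))$ replaces the Hessian term in $M$ by $\lambda(\nabla g(x,y)-\nabla g(x,z))$.

### 3.2 Our Algorithm

Each device forms this difference *before* aggregation. The server then applies the following rule to $N$ received vectors.

**The rule $\mathrm{Agg}$.** Find a smallest ball that is centered at a received vector and contains more than $N/2$ of the received vectors. Return the mean of the $N-b$ received vectors nearest to its center. Ties are broken arbitrarily.

**Algorithm 1.** The inputs are $x_0,z_0,\lambda,\eta$ and a batch size $B$. The constants $\ell,\kappa$ are defined in Section 4.1. Set $v_0=0$. For $t=0,\dots,T-1$:

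1. The server broadcasts $x_t$, $z_t$ and $y_t=z_t+v_t/\lambda$.
2. Each honest device draws a fresh batch $\xi$ of size $B$ and sends
$$
\begin{aligned}
m_t^{(n)}&=\nabla f^{(n)}(x_t,z_t;\xi)+\lambda\big(\nabla g^{(n)}(x_t,y_t;\xi)-\nabla g^{(n)}(x_t,z_t;\xi)\big),\\
w_t^{(n)}&=\nabla_yg^{(n)}(x_t,z_t;\xi).
\end{aligned}
$$
3. The server computes $\hat m_t=(\hat m_{x,t},\hat m_{y,t})=\mathrm{Agg}(m_t^{(1)},\dots,m_t^{(N)})$ and $\hat w_t=\mathrm{Agg}(w_t^{(1)},\dots,w_t^{(N)})$.
4. With $\Pi$ the projection onto $\{\|v\|\le\kappa\}$, it updates
$$
x_{t+1}=x_t-\eta\hat m_{x,t},\qquad z_{t+1}=z_t-\hat w_t/\ell,\qquad v_{t+1}=\Pi(v_t-\hat m_{y,t}/\ell).
$$

The output is one of $x_0,\dots,x_{T-1}$, chosen uniformly.

## 4 Convergence Analysis

### 4.1 Assumption

Assumptions 4.1–4.4 follow Zhang et al. [2026a] and concern only the honest devices. Matrix and tensor norms are operator norms.

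**Assumption 4.1.** Each $f^{(n)}$ has an $\ell$-Lipschitz gradient, and $\|\nabla_yf^{(n)}\|\le\ell$.

**Assumption 4.2.** Each $g^{(n)}$ is $\mu$-strongly convex in $y$, and $\mathbb E\|\nabla g^{(n)}(u;\xi)-\nabla g^{(n)}(u';\xi)\|^2\le\ell^2\|u-u'\|^2$ for all $u,u'\in\mathbb R^{d_x+d_y}$. The average $g$ has an $\ell$-Lipschitz Hessian.

**Assumption 4.3.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent.

**Assumption 4.4.** At every $(x,y)$,
$$
\operatorname{avg}\|\nabla f^{(n)}-\nabla f\|^2\le\delta^2,\qquad \operatorname{avg}\|\nabla g^{(n)}-\nabla g\|^2\le\delta^2 .
$$

The next assumption is optional, since $\rho=\infty$ imposes nothing. The case $k=1$ is Hessian similarity.

**Assumption 4.5.** For an integer $k\ge1$ and $\rho\in(0,\infty]$, each $\nabla^k(g^{(n)}-g)$ is $\rho$-Lipschitz.

**Definition 4.6.** The initial point satisfies $F(x_0)-\inf F\le\Delta$ and $\|z_0-y^*(x_0)\|\le D$. Put

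$$
\kappa=\frac\ell\mu,\qquad \alpha=\frac b{N-b},\qquad \gamma=\sqrt{\frac b{N-2b}}=\sqrt{\frac\alpha{1-\alpha}},\qquad \nu=\gamma\delta,
$$

$$
h=\min\Big\{\alpha\ell,\ \sqrt{\ell\nu},\ (\alpha\rho)^{1/k}\nu^{1-1/k}\Big\},
$$

with $h=0$ if $\nu=0$. We say that the parameters are *in the main regime* if $\kappa\ge12$, $0<\nu\le\ell/\kappa^2$, $\Delta\ge\ell$ and $D\ge1/\kappa$.

Here $\nu$ is the single-level error, and $h$ measures the attacker's influence on the Hessian. Below, $c,C>0$ are universal constants, and $c_k,C_k>0$ depend only on $k$.

### 4.2 Convergence Rate and Optimality

**Theorem 4.7 (upper bound).** *Let Assumptions 4.1–4.5 hold, with $0\le b<N/2$, and let $\epsilon>0$. Set $\eta=1/(16\ell\kappa^4)$, $\lambda=\ell\kappa^3/\max\{\epsilon,\kappa^2h\}$, and*

$$
B\ge\Big(\gamma^2+\frac1N\Big)\frac{\kappa^6\sigma^2+\kappa^4\ell^2}{\epsilon^2},\qquad T\ge\frac{\kappa^4\ell\Delta+\kappa^3\ell^2+\kappa^5\ell^2D^2}{\epsilon^2}.
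$$

*Under every attack, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le C_k\big(\kappa^3\nu+\kappa^2h+\epsilon\big)^2 .
$$

**Theorem 4.8 (matching lower bound).** *In the main regime, the class given by Assumptions 4.1–4.5 has*

$$
c_k(\kappa^3\nu+\kappa^2h)\le\mathcal E^*\le C_k(\kappa^3\nu+\kappa^2h).
$$

*The lower bound holds with $d_x=1$, $d_y=2$, exact gradients and an upper-level loss known to the server, even if devices transmit their entire loss functions.*

**Corollary 4.9.** *Consider the class in which Assumptions 4.1–4.4 hold and every $g^{(n)}$ has an $\ell$-Lipschitz Hessian. In the main regime, $\mathcal E^*=\Theta(\kappa^3\nu+\kappa^2\sqrt{\alpha\ell\nu})$. For $b\le N/3$ this reads*

$$
\mathcal E^*=\Theta\big(\kappa^3\sqrt\alpha\,\delta+\kappa^2\alpha^{3/4}\sqrt{\ell\delta}\big).
$$

**Remark 4.10.** At $\nu=\ell/\kappa^2$ the error is already $\Omega(\kappa\ell)$, the largest possible size of the implicit term $J^\top\nabla_yf$ in the hypergradient. It cannot decrease for larger $\nu$.

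The upper bound allows omniscient attackers, while the attackers in the lower bound merely run the honest code on a false loss. Hiding the training stage therefore improves the minimax error by at most a constant factor.

**Remark 4.11.** The learning rates do not depend on $t$ or $\epsilon$. For $b=0$ and $D\le\kappa^{-1/2}$, Algorithm 1 needs no heterogeneity bound and uses $O(\kappa^4\epsilon^{-2})$ rounds and $O(\kappa^4\epsilon^{-2}+\kappa^{10}N^{-1}\epsilon^{-4})$ samples per device. Zhang et al. [2026a] use $O(\kappa^9\epsilon^{-4})$ rounds and $O(\kappa^{10}N^{-1}\epsilon^{-5})$ samples. Our optimality claim concerns the error, not these costs.

Assumption 4.4 excludes even quadratic lower-level losses with different Hessians. The next theorem allows them.

**Theorem 4.12 (heterogeneity only at the solutions).** *Consider the class of Corollary 4.9 with exact gradients, but require Assumption 4.4 only at the points $(x,y^*(x))$. Let $b\le N/17$ and $\vartheta=\min\{1,\alpha\kappa\}$. In the main regime,*

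$$
\mathcal E^*=\Theta\big(\kappa^3\nu+\kappa^2\sqrt{\vartheta\ell\nu}\big).
$$

*A deterministic first-order algorithm attains this error. It solves semidefinite programs of size polynomial in $N,d_x,d_y$. The numbers of these programs and of gradient evaluations are polynomial in $N,d_x,d_y,\kappa,\Delta/\ell,\ell/\nu$ and $\log(2+D)$.*

The last result explains the design of Algorithm 1.

**Proposition 4.13.** *The following hold in the main regime.*

*(a) An algorithm that sees only $\nabla f$ and $\nabla g$, up to adversarial errors of norm $\nu$, has worst-case error at least $c\kappa^2\sqrt{\ell\nu}$ on the class of Corollary 4.9.*

*(b) Under Assumptions 4.1–4.4, consider an estimator of $\nabla F(x_0)$ that sees the reported lower-level losses only on $\{\|y-y^*(x_0)\|\le r\}$, where $r>0$. Its worst-case error is at least $c\kappa^2\min\{\mu,\alpha\ell,\nu/r\}$.*

**Remark 4.14.** By (a), the black-box reduction loses a factor $\alpha^{-1/2}$ when $\delta$ is small. Letting $r\to0$ in (b), estimators built from derivatives at $y^*(x_0)$ have error $\Omega(\kappa^2\min\{\mu,\alpha\ell\})$, however small $\delta>0$ is. In contrast, Algorithm 1 with $x$ frozen estimates $\nabla F(x_0)$ within $O(\kappa^2\sqrt{\ell\nu})$, by Lemmas A.3 and A.4. This bound vanishes with $\delta$, so in this class a finite penalty improves accuracy as well as computational cost.

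### 4.3 Proof Sketch

The lower bounds use three attacks, which we describe for small $\alpha$.

- *Shifting* the average lower-level gradient by $\nu$ moves $y^*$ by $\nu/\mu$. This changes the hypergradient by $\kappa^3\nu$.
- *Bending* changes the Hessian. A group of weight $\alpha$ may deviate in gradient by $\delta/\sqrt\alpha$. With Lipschitz Hessians, it may then deviate in Hessian by $(\ell\delta/\sqrt\alpha)^{1/2}$. The average Hessian moves by $\alpha^{3/4}\sqrt{\ell\delta}$, and the hypergradient by $\kappa^2$ times that.
- *Stiffening* adds curvature in a flat direction along which $y^*$ oscillates slightly. This damps the oscillation and changes $J$, while gradients at $y^*$ stay small.

Different hypergradients at one point do not exclude a common stationary point elsewhere. Lemma A.5 excludes it by adding one lower-level coordinate.

For Theorem 4.7, the key fact is that $\mathrm{Agg}$ charges mean-square deviations at rate $\gamma$, but uniformly bounded deviations only at rate $\alpha$. Interpolation splits each honest gradient difference into one part of each kind. The rule benefits from the best such split without knowing it.

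For Theorem 4.12, we estimate $J$ through the residuals $\nabla^2_{yx}g^{(n)}+\nabla^2_{yy}g^{(n)}J$. The assumptions control these only one direction at a time. Gaussian smoothing and the minimax theorem turn that control into a single semidefinite certificate. A proximal step then caps each device's curvature at $O(\mu/\alpha)$, so that a robust iteration contracts. The bias from the cap is no larger than the unavoidable error.

## 5 Conclusions

We determined the minimax error of federated bilevel optimization with Byzantine devices and showed that first-order methods attain it. Under standard assumptions the error scales with $\sqrt\delta$, where the single-level error scales with $\delta$. The results are theoretical, and we report no experiments. The optimal round and sample costs of reaching this error remain open. So does a version of Theorem 4.12 with stochastic gradients, dimension-free cost and any honest majority.

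## A Appendix

### A.1 Fundamental Lemmas

The first lemma is standard [Ghadimi and Wang, 2018]. We prove it to fix the constants.

**Lemma A.1.** *Under Assumptions 4.1–4.2, $\|J\|\le\kappa$ and $\|v^*\|\le\kappa$. For $\|v\|\le\kappa$, the map $M$ is $2\ell\kappa$-Lipschitz in $(x,z)$ and $\ell$-Lipschitz in $v$. The maps $v^*$, $\nabla F$ and $J$ have Lipschitz constants $4\kappa^3$, $L\triangleq8\ell\kappa^3$ and $8\kappa^3$.*

*Proof.* The bounds on $J=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$, $v^*$ and $M$ follow from their formulas. In particular, $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. Let $M_y$ be the $y$-block of $M$. Using (2) first at $x$ and then at $x'$,

$$
\mu\|v^*(x)-v^*(x')\|\le\|M_y(x,y^*(x),v^*(x'))\|\le4\ell\kappa^2\|x-x'\|.
$$

Hence $\nabla F$ has Lipschitz constant $4\ell\kappa^2+4\ell\kappa^3\le L$. Applying this to $f=\ell\langle e,y\rangle$, for every unit vector $e$, gives the claim on $J$. ∎

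**Lemma A.2 (aggregation).** *Suppose that, for some vector $q$, the honest inputs satisfy $\|q_n-q\|\le a_n+s$, where $a_n,s\ge0$ and $\operatorname{avg}a_n^2\le a^2$. Whatever the other inputs are,*

$$
\|\mathrm{Agg}(q_1,\dots,q_N)-\operatorname{avg}q_n\|\le11\gamma a+8\alpha s .
$$

*Proof.* Put $r=s+a\sqrt{2/(1-\alpha)}$. By Markov's inequality, fewer than $(N-2b)/2$ honest inputs are farther than $r$ from $q$. So more than $N/2$ inputs are within $r$ of $q$, and a ball of radius $2r$ around any one of them contains them all. The selected ball thus has radius at most $2r$. It contains one of these inputs, because two majorities intersect. Its center $o$ therefore satisfies $\|o-q\|\le3r$.

Let $S$ index the $N-b$ inputs nearest to $o$. The sets $S\setminus\mathcal H$ and $\mathcal H\setminus S$ have the same size, at most $b$. Each input in the first is at least as close to $o$ as each input in the second. By Cauchy–Schwarz, the error is at most

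$$
\frac2{N-b}\sum_{n\in\mathcal H\setminus S}\|q_n-o\|\le2\sqrt\alpha\,a+2\alpha(s+3r)\le(2+6\sqrt2)\gamma a+8\alpha s.\qquad∎
$$

Define the errors $\chi_t=\hat m_t-M(x_t,z_t,v_t)$ and $\zeta_t=\hat w_t-\nabla_yg(x_t,z_t)$.

**Lemma A.3 (message errors).** *Under the conditions of Theorem 4.7,*

$$
\kappa^2\,\mathbb E\|\chi_t\|^2+\kappa^6\,\mathbb E\|\zeta_t\|^2\le C_k(\kappa^3\nu+\kappa^2h+\epsilon)^2 .
$$

*Proof.* Condition on the past. Write $u=(x_t,z_t)$, $\bar v=(0,v_t)$, $\phi_n=g^{(n)}-g$, and

$$
q_n=\lambda\big(\nabla\phi_n(u+\bar v/\lambda)-\nabla\phi_n(u)\big).
$$

We claim that $\|q_n\|\le a_n+s$, with $\operatorname{avg}a_n^2\le a^2$ and

$$
\gamma a+\alpha s\le C_k\kappa h.\tag{3}
$$

*Case 1: $h=\sqrt{\ell\nu}$.* Assumption 4.4 allows $a=2\lambda\delta$ and $s=0$. Then $\gamma a=2\lambda\nu\le2\kappa h$, because $\lambda h\le\ell\kappa$.

*Case 2: $h=\alpha\ell$.* Since $\phi_n$ is $2\ell$-smooth, take $a=0$ and $s=2\ell\kappa$.

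*Case 3: $h=(\alpha\rho)^{1/k}\nu^{1-1/k}>0$.* If $k=1$, take $a=0$ and $s=\rho\kappa$.

For $k\ge2$, fix a point $u'$ and a unit vector $e$, and put $\Phi(\tau)=\nabla\phi_n(u'+\tau e)$. Its Taylor polynomial $P$ of degree $k-1$ satisfies $\|\Phi(\tau)-P(\tau)\|\le\rho|\tau|^k/k!$. By Lagrange interpolation, $\tau P'(0)=\sum_{j<k}\beta_jP(j\tau)$, with coefficients depending only on $k$. Thus, for every $\tau>0$,

$$
\|\nabla^2\phi_n(u')e\|\le\frac1\tau\sum_{j<k}|\beta_j|\,\|\nabla\phi_n(u'+j\tau e)\|+C_k\rho\tau^{k-1}.
$$

Now $q_n=\int_0^1\nabla^2\phi_n(u+\theta\bar v/\lambda)\bar v\,d\theta$. Minkowski's inequality and Assumption 4.4 allow $a=C_k\kappa\delta/\tau$ and $s=C_k\kappa\rho\tau^{k-1}$. Choosing $\tau=(\nu/(\alpha\rho))^{1/k}$ proves (3).

Let $\omega_n$ be the sampling noise in $m^{(n)}_t$, and let $q=\operatorname{avg}\mathbb Em_t^{(n)}$. Assumptions 4.2–4.3 give $\mathbb E\|\omega_n\|^2\le(\sigma+\kappa\ell)^2/B$. By independence, $\mathbb E\|\operatorname{avg}\omega_n\|^2$ is at most $2/N$ times this bound. Moreover,

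$$
\|m_t^{(n)}-q\|\le\|\omega_n\|+\|\nabla f^{(n)}(u)-\nabla f(u)\|+\|q_n\|,
$$

$$
\|q-M(x_t,z_t,v_t)\|\le\frac{\ell\kappa^2}{2\lambda}\le\kappa h+\frac\epsilon\kappa .
$$

Lemma A.2 and (3) now yield

$$
\mathbb E\|\chi_t\|^2\le C_k\Big(\nu+\kappa h+\frac\epsilon\kappa\Big)^2+C\Big(\gamma^2+\frac1N\Big)\frac{(\sigma+\kappa\ell)^2}B .
$$

Applied to $w_t^{(n)}$ with $s=0$, the same lemma gives $\mathbb E\|\zeta_t\|^2\le C\nu^2+C(\gamma^2+1/N)\sigma^2/B$. Substituting the bound on $B$ completes the proof. ∎

For a sequence $X_t$, write $[X]=(T^{-1}\sum_{t<T}\|X_t\|^2)^{1/2}$.

**Lemma A.4 (tracking).** *For every $\eta\ge0$, on every sample path,*

$$
[\hat m_x-\nabla F]\le Q+8\ell\kappa^4\eta[\hat m_x],\qquad Q\triangleq2\kappa[\chi]+4\kappa^3[\zeta]+\ell\sqrt{\kappa/T}\,(\kappa+4\kappa^2D).
$$

*Proof.* Let $e_t=\|z_t-y^*(x_t)\|$ and $d_t=\|v_t-v^*(x_t)\|$. We have

$$
M_y(x_t,z_t,v_t)=\nabla^2_{yy}g(x_t,z_t)\,(v_t-v^*(x_t))+M_y(x_t,z_t,v^*(x_t)),
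$$

and the last term has norm at most $2\ell\kappa e_t$. Since $\mu I\preceq\nabla^2_{yy}g\preceq\ell I$ and $\Pi$ is nonexpansive, Lemma A.1 gives

$$
\begin{aligned}
e_{t+1}&\le(1-1/\kappa)e_t+\|\zeta_t\|/\ell+\kappa\eta\|\hat m_{x,t}\|,\\
d_{t+1}&\le(1-1/\kappa)d_t+2\kappa e_t+\|\chi_t\|/\ell+4\kappa^3\eta\|\hat m_{x,t}\|.
\end{aligned}
$$

Unrolling these and applying Young's convolution inequality,

$$
\begin{aligned}
{}[e]&\le\sqrt{\kappa/T}\,D+\kappa[\zeta]/\ell+\kappa^2\eta[\hat m_x],\\
[d]&\le\sqrt{\kappa/T}\,\kappa+2\kappa^2[e]+\kappa[\chi]/\ell+4\kappa^4\eta[\hat m_x].
\end{aligned}
$$

By (2), $\|\hat m_{x,t}-\nabla F(x_t)\|\le\|\chi_t\|+2\ell\kappa e_t+\ell d_t$. Substitute the bound on $[d]$ and then the bound on $[e]$. ∎

For the lower bounds, let $\kappa\ge12$ and $d_x=1$. Call a lower-level loss *admissible* if it is $\mu$-strongly convex in the lower variable and its gradient and Hessian are $\ell/2$-Lipschitz. One such loss is

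$$
G(x,s)=\Gamma(s)-\frac\ell4xs,\qquad\Gamma(0)=\Gamma'(0)=0,\quad\Gamma''(s)=\mu\big(2-\tanh(\kappa s/2)\big).
$$

Its minimizer satisfies $s^*(0)=0$ and $ds^*/dx=\varphi(s^*)$, where $\varphi=\ell/(4\Gamma'')\ge\kappa/12$. Direct calculation gives

$$
\operatorname{sign}(s)\big(\varphi(s)-\varphi(0)\big)\ge\frac\kappa{24}\tanh\frac{\kappa|s|}2\ge\frac\kappa{96}\min\{1,\kappa|s|\}.\tag{4}
$$

**Lemma A.5 (anchoring).** *Let $g_0,g_1$ be admissible, with solution maps satisfying $\|y_0^*(x)-y_1^*(x)\|\le1$ for all $x$. Put $\tau=\|J_0(0)-J_1(0)\|$. There is a linear $f(x,y,s)$ satisfying Assumption 4.1 such that the objectives $F_i$ with lower-level losses $g_i(x,y)+G(x,s)$ obey*

$$
F_i(0)-\inf F_i\le\ell\quad(i=0,1),\qquad |F_0'(x)|+|F_1'(x)|\ge c\ell\tau\quad\text{for all }x .
$$

*Proof.* Choose a unit vector $e$ with $|\langle e,J_0(0)-J_1(0)\rangle|=\tau$. Put $\iota=10^{-5}$ and

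$$
f=\frac\ell2s+\iota\ell\langle e,y\rangle-c_0x,
$$

where $c_0$ is chosen so that $F_0'(0)=0$. By Lemma A.1, $\|J_0(x)-J_0(0)\|\le8\kappa\min\{1,\kappa^2|x|\}$. Combining this with (4) and $|s^*(x)|\ge\kappa|x|/12$,

$$
\operatorname{sign}(x)F_0'(x)\ge\Big(\frac1{2304}-8\iota\Big)\ell\kappa\min\{1,\kappa^2|x|\}\ge\frac{\ell\kappa}{3000}\min\{1,\kappa^2|x|\}.
$$

Thus $0$ minimizes $F_0$. Since $|F_1-F_0|\le\iota\ell$, both gap bounds hold.

Next, $|F_1'(0)|=\iota\ell\tau$, and $F_1'$ is $8\ell\kappa^3$-Lipschitz. If $|x|\le\iota\tau/(16\kappa^3)$, then $|F_1'(x)|\ge\iota\ell\tau/2$. Otherwise, since $\tau\le2\kappa$, the last display gives $|F_0'(x)|\ge\iota\ell\tau/48000$. ∎

The last two lemmas concern the class of Theorem 4.12. Put $r_n(x)=\nabla_yg^{(n)}(x,y^*(x))$, so that $\operatorname{avg}r_n=0$ and $\operatorname{avg}\|r_n\|^2\le\delta^2$. Let $K_n(x)$ and $H_n(x)$ be the blocks $\nabla^2_{yx}g^{(n)}$ and $\nabla^2_{yy}g^{(n)}$ at $(x,y^*(x))$. Then $\nabla r_n=K_n+H_nJ$.

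**Lemma A.6 (semidefinite certificate).** *For every $x$ and $\tau>0$, there are matrices $\bar J$ and $(X_n)_{n\in\mathcal H}$ such that*

$$
\begin{gathered}
\|\bar J\|\le\kappa,\qquad\|\bar J-J(x)\|\le8\kappa^3\tau,\\
\operatorname{avg}X_n=0,\qquad\|K_n(x)+H_n(x)\bar J-X_n\|\le4\ell\kappa^2\tau,
\end{gathered}\tag{5}
$$

*and $\operatorname{avg}X_n^\top X_n\preceq(\delta/\tau)^2I$.*

*Proof.* Fix $\Sigma\succeq0$ of trace one. Let $\xi$ be a standard Gaussian vector and $x'=x+\tau\Sigma^{1/2}\xi$, so that $\mathbb E\|x'-x\|\le\tau$. Set $\bar J=\mathbb EJ(x')$ and $X_n=\mathbb E\nabla r_n(x')$.

The first three conditions in (5) follow from Lemma A.1 and $\operatorname{avg}r_n\equiv0$. For the fourth, the block row $(K_n,H_n)$ is $2\ell\kappa$-Lipschitz in $x$, and it multiplies $\binom I{J(x')}$, which has norm at most $2\kappa$.

Gaussian integration by parts gives $\mathbb E[r_n(x')\xi^\top]=\tau X_n\Sigma^{1/2}$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality yields

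$$
\operatorname{avg}\operatorname{tr}(X_n\Sigma X_n^\top)\le\tau^{-2}\,\mathbb E\operatorname{avg}\|r_n(x')\|^2\le(\delta/\tau)^2 .
$$

The tuples satisfying (5) form a compact convex set, as do the matrices $\Sigma$. The left side is continuous, convex in the tuple and linear in $\Sigma$. By the minimax theorem, a single tuple satisfies the inequality for all $\Sigma$. This is the semidefinite bound. ∎

For $0<\alpha\le1/16$, set $\Lambda=0$ if $\alpha\kappa\le1/16$, and $\Lambda=16\alpha/\mu$ otherwise.

**Lemma A.7 (robust solver).** *Let $\bar Z$ be an unknown matrix. Suppose that each query $Z$ receives honest replies*

$$
Y_n=(I+\Lambda H_n)^{-1}\big(X_n+H_n(Z-\bar Z)\big)+E_n,
$$

*where $H_n$ is symmetric with $\mu I\preceq H_n\preceq\ell I$, and*

$$
\operatorname{avg}X_n=0,\quad\operatorname{avg}X_n^\top X_n\preceq a^2I,\quad\|E_n\|\le s,\quad\|\operatorname{avg}E_n\|\le\bar s .
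$$

*The matrices $H_n,E_n$ may depend on the query. Suppose that $a,s,\bar s$ are known and that $R_*\triangleq64(\sqrt\alpha\,a+\alpha s+\bar s)/\mu>0$. From a point within a known distance $R_0$ of $\bar Z$, the server finds $Z$ with $\|Z-\bar Z\|\le R_*$, using $O(\kappa\log(2+R_0/R_*))$ queries and semidefinite programs.*

*Proof.* Put $P_n=(I+\Lambda H_n)^{-1}$, $\tilde H_n=P_nH_n$ and $\tilde\ell=\min\{\ell,1/\Lambda\}$. Then

$$
\|P_n\|\le1,\qquad\frac\mu2I\preceq\tilde H_n\preceq\tilde\ell I,\qquad\alpha\tilde\ell\le\frac\mu{16}.
$$

The server maintains a bound $R$ on the norm of $W=Z-\bar Z$. Suppose $R\ge R_*$.

*The update.* Find weights $\pi_n\in[0,1]$ and matrices $U_n$, for all $N$ devices, with

$$
\sum_n\pi_n=N-b,\qquad\sum_nU_n^\top U_n\preceq(N-b)a^2I,\qquad\|\pi_nY_n-U_n\|\le\tilde\ell R+s .
$$

This is a semidefinite program. It is feasible: take $(\pi_n,U_n)=(1,P_nX_n)$ on $\mathcal H$ and $(0,0)$ elsewhere. Set $\hat Y=\sum_n\pi_nY_n/(N-b)$ and $Z^+=Z-\hat Y/\tilde\ell$.

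*The attack's contribution.* We have

$$
(N-b)(\hat Y-\operatorname{avg}Y_n)=\sum_{n\notin\mathcal H}\pi_nY_n-\sum_{n\in\mathcal H}(1-\pi_n)Y_n,\qquad\sum_{n\in\mathcal H}(1-\pi_n)\le b .
$$

Apply Cauchy–Schwarz to the parts $U_n$ in the first sum and to the parts $P_nX_n$ in the second. The remaining parts have norm at most $\tilde\ell R+s$. Hence

$$
\|\hat Y-\operatorname{avg}Y_n\|\le2\sqrt\alpha\,a+2\alpha(\tilde\ell R+s).\tag{6}
$$

*The bias from the cap.* Let $\bar H=\operatorname{avg}\tilde H_n$. Since $P_n=I-\Lambda\tilde H_n$, we have $\operatorname{avg}P_nX_n=-\Lambda\operatorname{avg}\tilde H_nX_n$. Also $\Lambda\tilde H_n^2\preceq\tilde H_n$. For any vector $e$ and unit vector $e'$, Cauchy–Schwarz therefore gives

$$
|\langle e,\operatorname{avg}P_nX_ne'\rangle|\le\sqrt\Lambda\,a\,\|\bar H^{1/2}e\| .
$$

Thus $\operatorname{avg}P_nX_n=\bar H^{1/2}V$ for some $V$ with $\|V\|\le\sqrt\Lambda\,a$.

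*Contraction.* Put $A=\bar H/\tilde\ell$. Apart from the error (6) and $\operatorname{avg}E_n$, the update sends $W$ to $(I-A)W-A^{1/2}V/\sqrt{\tilde\ell}$. The block row $((I-A)^{1/2},A^{1/2})$ has norm one, so this matrix has norm at most

$$
\sqrt{\Big(1-\frac\mu{2\tilde\ell}\Big)R^2+\frac{\Lambda a^2}{\tilde\ell}}\le R-\frac{\mu R}{4\tilde\ell}+\frac{8\alpha a^2}{\tilde\ell\mu R}.
$$

Adding the two omitted terms and using $R\ge R_*$,

$$
\tilde\ell\big(\|Z^+-\bar Z\|-R\big)\le-\frac{\mu R}8+\frac{8\alpha a^2}{\mu R}+2\sqrt\alpha\,a+2\alpha s+\bar s\le-\frac{\mu R}{16}.
$$

So the server may replace $R$ by $(1-\frac1{16\kappa})R$. It stops once $R\le R_*$. ∎

### A.2 Proof of Theorem 4.7

Since $L\eta\le1/2$, smoothness of $F$ gives

$$
F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta4\|\hat m_{x,t}\|^2+\frac\eta2\|\hat m_{x,t}-\nabla F(x_t)\|^2 .
$$

Sum over $t$ and apply Lemma A.4, in which $8\ell\kappa^4\eta=1/2$. This yields

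$$
[\nabla F]^2\le\frac{2\Delta}{\eta T}-\frac12[\hat m_x]^2+\Big(Q+\frac12[\hat m_x]\Big)^2\le\frac{32\ell\kappa^4\Delta}T+2Q^2 .
$$

Take expectations, and use Lemma A.3 and the choice of $T$. ∎

### A.3 Proof of Theorem 4.8 and Corollary 4.9

The upper bound follows from Theorem 4.7 by Jensen's inequality, letting $\epsilon\to0$.

**Two worlds.** Take a loss $g_0$ with $y_0^*(0)=0$ and a perturbation $\psi(y)$ with $\|\nabla\psi\|\le\nu$. Suppose that $g_0$ and $g_1=g_0+\psi$ are admissible, and that $g_0+\psi/\alpha$ is $\ell/2$-smooth and $\mu$-strongly convex in $y$.

Fix disjoint sets $S,S'$ of $b$ devices each. The devices in $S$ act as honest devices with loss $g_0+\psi/\alpha$. All others act as honest devices with loss $g_0$. This behavior has two explanations.

- In world 0, $S$ is Byzantine. The honest average is $g_0$, and the heterogeneity is zero.
- In world 1, $S'$ is Byzantine. The honest average is $g_1$. The honest deviations are $-\psi$ and $(1/\alpha-1)\psi$, so the squared heterogeneity is $\|\nabla\psi\|^2/\gamma^2\le\delta^2$.

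Strong convexity gives

$$
\|y_0^*(x)-y_1^*(x)\|\le\|\nabla\psi(y_1^*(x))\|/\mu\le\nu/\mu\le1/\kappa .\tag{7}
$$

Add $G(x,s)$ to every lower-level loss, and give every device the upper-level loss from Lemma A.5. With $x_0=0$ and $z_0=0$, both worlds satisfy Assumptions 4.1–4.4 and the initial conditions.

The output has the same law in both worlds. By Lemma A.5, the expected error in one of them is at least $c\ell\tau/2$, where $\tau=\|J_0(0)-J_1(0)\|$. We apply this twice, with scalar $y$.

**Shifting.** Take $g_0(x,y)=G(x,y)$ and $\psi(y)=\nu y$. The deviations are linear, so Assumption 4.5 holds. We have $y_1^*(0)\le-\nu/(3\mu)$ and $J_i(0)=\varphi(y_i^*(0))$. By (4) and $\kappa^2\nu\le\ell$,

$$
\ell\tau\ge\kappa^3\nu/288 .
$$

**Bending.** Take

$$
g_0=\frac\mu2y^2-\frac\ell8xy,\qquad\psi'(y)=\nu\tanh(\theta y/\nu),\qquad\theta=\frac h4\min\big\{1,\|\tanh^{(k)}\|_\infty^{-1/k}\big\}.
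$$

Since $h\le\sqrt{\ell\nu}\le\mu$, the definition of $h$ gives

$$
0\le\psi''\le\theta\le\tfrac14\min\{\mu,\alpha\ell\},\qquad|\psi'''|\le\theta^2/\nu\le\ell/16,\qquad|\psi^{(k+1)}|\le\alpha\rho .
$$

These bounds verify the two-world conditions and Assumption 4.5. Both solutions vanish at $x=0$, so

$$
\ell\tau=\frac{\ell^2}8\Big(\frac1\mu-\frac1{\mu+\theta}\Big)\ge\frac{\kappa^2\theta}{16}.\tag{8}
$$

The larger of the two lower bounds is at least half their sum. This proves Theorem 4.8.

**The corollary.** Its class satisfies Assumption 4.5 with $k=2$ and $\rho=2\ell$, which gives the upper bound.

For the lower bound, use the two constructions with $k=2$ and $\rho=\ell/2$. Every device then has an $\ell$-Lipschitz Hessian, including the term $G$. We obtain $\Omega(\kappa^3\nu+\kappa^2\min\{\alpha\ell,\sqrt{\alpha\ell\nu}\})$. If the minimum equals $\alpha\ell$, then $\sqrt{\alpha\ell\nu}\le\nu$ and the first term suffices. ∎

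### A.4 Proof of Theorem 4.12

**Lower bound.** The shifting instance belongs to the class and gives $\Omega(\kappa^3\nu)$. This suffices unless $\nu\le\vartheta\ell/\kappa^2$, which we now assume. Put $\beta=\sqrt{\ell\nu/\vartheta}\le\mu$ and $\omega=\ell/(6\beta)$. For $y=(p,q)$, define

$$
g_0=\mu(p^2+q^2)-\frac\ell8xp-\frac\beta{\omega^2}\sin(\omega p)\sin(\omega q),\qquad\psi=\frac{\vartheta\mu}{16}q^2 .
$$

Write the product of sines as $\frac12(\cos\omega(p-q)-\cos\omega(p+q))$. This shows that the last term of $g_0$ has Hessian norm at most $\beta$ and third derivative norm at most $3\beta\omega=\ell/2$. Also $\|\nabla^2\psi\|/\alpha\le\ell/8$. Hence $g_0$, $g_0+\psi$ and $g_0+\psi/\alpha$ are admissible.

At $y_1^*(x)$, stationarity in $q$ gives $|q|\le\beta/(2\mu\omega)=3\beta^2/(\mu\ell)$. Therefore $\|\nabla\psi(y_1^*(x))\|\le3\nu/8$. For the present class, the two-world argument, including (7), needs the bound on $\nabla\psi$ only at these points.

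At $x=0$ both solutions are zero. The $q$-coordinate of $J_i(0)$ is $\ell\beta/(8\mathcal D_i)$, where

$$
\mathcal D_0=4\mu^2-\beta^2,\qquad\mathcal D_1=\mathcal D_0+\vartheta\mu^2/4
$$

are the determinants of the two lower-level Hessians. Since $0<\mathcal D_0\mathcal D_1\le17\mu^4$,

$$
\ell\,\|J_0(0)-J_1(0)\|\ge\frac{\kappa^2\beta\vartheta}{544}=\frac{\kappa^2\sqrt{\vartheta\ell\nu}}{544}.
$$

Lemma A.5 completes the lower bound.

**Upper bound.** The condition $b\le N/17$ means $\alpha\le1/16$. We first estimate $\nabla F(x)$ at a given $x$, and then run gradient descent.

*Step 1: the lower-level solution.* On query $z$, an honest device computes

$$
p_n=\arg\min_y\Big\{g^{(n)}(x,y)+\frac{\|y-z\|^2}{2\Lambda}\Big\},\qquad Y_n=\nabla_yg^{(n)}(x,p_n),
$$

with $p_n=z$ if $\Lambda=0$. Then $p_n=z-\Lambda Y_n$. Integrating the Hessian along a segment gives $Y_n=r_n(x)+H_n(p_n-y^*(x))$ for a symmetric $H_n$ with $\mu I\preceq H_n\preceq\ell I$. Hence

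$$
Y_n=(I+\Lambda H_n)^{-1}\big(r_n(x)+H_n(z-y^*(x))\big).
$$

Local gradient descent converges linearly, so the device can compute $Y_n$ within $\nu$ at polynomial cost. Apply Lemma A.7 with $X_n=r_n(x)$, $a=\delta$ and $s=\bar s=\nu$, starting from $z_0$ with $R_0=D+\kappa\|x-x_0\|$. It returns $z$ with $\|z-y^*(x)\|\le C\nu/\mu$.

*Step 2: the Jacobian.* Each honest device estimates its two Hessian blocks at $(x,z)$ within $\nu$, using $d_y$ gradient differences. It symmetrizes the $yy$-block and clips its spectrum to $[\mu,\ell]$. The resulting $\hat K_n,\hat H_n$ are within $C\kappa\nu$ of $K_n(x),H_n(x)$. On query $Z$, the device replies

$$
Y_n=(I+\Lambda\hat H_n)^{-1}(\hat K_n+\hat H_nZ).
$$

Take $\bar J$ and $X_n$ from Lemma A.6 with $\tau=\kappa^{-1}\sqrt{\nu/(\vartheta\ell)}$. They are needed only in the analysis. Apply Lemma A.7 from $Z=0$, with $R_0=\kappa$, $a=\delta/\tau$ and the following choices.

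- If $\Lambda>0$, take $\bar Z=\bar J$. By (5), we may use $s=\bar s=C(\ell\kappa^2\tau+\kappa^2\nu)$. In this case $\vartheta\ge1/16$, and $\mu\|\bar J-J(x)\|\le8\ell\kappa^2\tau$.
- If $\Lambda=0$, take $\bar Z=J(x)$, so that $E_n=\hat K_n+\hat H_nJ(x)-X_n$. By (5), we may use $s=C(\ell\kappa^3\tau+\kappa^2\nu)$. Since $\operatorname{avg}(K_n+H_nJ)=0$ and $\operatorname{avg}X_n=0$, we may use $\bar s=C\kappa^2\nu$. In this case $\vartheta=\alpha\kappa$.

In both cases the output satisfies $\mu\|Z-J(x)\|\le C(\nu/\tau+\vartheta\ell\kappa^2\tau+\kappa^2\nu)$. By the choice of $\tau$,

$$
\ell\|Z-J(x)\|\le C\big(\kappa^3\nu+\kappa^2\sqrt{\vartheta\ell\nu}\big).
$$

In particular, $\|Z\|\le C\kappa$ in the main regime.

*Step 3: the hypergradient.* Let $(\hat q_x,\hat q_y)$ be $\mathrm{Agg}$ applied to the reported vectors $\nabla f^{(n)}(x,z)$. Apply Lemma A.2 with reference point $\nabla f(x,y^*(x))$, $a=\delta$ and $s=C\kappa\nu$. Together with smoothness of $f$, it shows that the aggregate is within $C\kappa\nu$ of the reference point. Since $\nabla F=\nabla_xf+J^\top\nabla_yf$, the estimate $\hat G=\hat q_x+Z^\top\hat q_y$ satisfies

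$$
\|\hat G-\nabla F(x)\|\le E\triangleq C\big(\kappa^3\nu+\kappa^2\sqrt{\vartheta\ell\nu}\big).
$$

*Step 4: descent.* If $\|\hat G\|\le3E$, output $x$. Then $\|\nabla F(x)\|\le4E$. Otherwise move to $x-\hat G/L$. By smoothness, $F$ decreases by at least

$$
\frac{\|\hat G\|^2}{2L}-\frac{E\|\hat G\|}L\ge\frac{\|\hat G\|^2}{6L}\ge\frac{E^2}L .
$$

There are thus at most $L\Delta/E^2$ moves, and their squared lengths sum to at most $6\Delta/L$. This bounds $\|x-x_0\|$ in Step 1 and gives the stated polynomial cost. ∎

### A.5 Proof of Proposition 4.13

(a) Use the bending pair $g_0$ and $g_1=g_0+\psi$ with $\theta=\sqrt{\ell\nu}/4$. Both are admissible, and (7) holds. In instance $i$, give every device the loss $g_i+G$ and the upper-level loss from Lemma A.5. The gradients of the two instances differ by at most $\nu$ everywhere, so the oracle may answer according to instance 0 in both. Lemma A.5 and (8) give the claim.

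(b) Let $\theta=\min\{\mu,\alpha\ell/4,\nu/(2r)\}$, and put

$$
g_0=\frac\mu2y^2-\frac\ell8xy,\qquad g_1=g_0+\frac\theta2y^2,\qquad f=\ell\sin y .
$$

Choose a smooth $\psi$ that equals $\theta y^2/2$ on $[-r,r]$, with $0\le\psi''\le\theta$ everywhere and $\psi''=0$ outside $[-2r,2r]$. Then $|\psi'|\le\nu$. Take $S,S'$ as in Section A.3.

In world 0, the honest devices have loss $g_0$, and the Byzantine set $S$ reports $g_0+\theta y^2/(2\alpha)$.

In world 1, the Byzantine set $S'$ reports $g_0$. The devices in $S$ have loss $g_1+(1/\alpha-1)\psi$, and the other honest devices have loss $g_1-\psi$. These losses are $\mu$-strongly convex in $y$ and $\ell$-smooth. Their average is the quadratic $g_1$, and their squared heterogeneity is $(\psi')^2/\gamma^2\le\delta^2$.

With $x_0=z_0=0$, both worlds belong to the class and have $y^*(0)=0$. All reports coincide on $|y|\le r$. By the calculation in (8), the two hypergradients at $0$ differ by at least $\kappa^2\theta/16$. The estimator therefore has expected error at least $\kappa^2\theta/32$ in one of the worlds. ∎
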